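# An Order-Optimal Storage–Download Tradeoff for Heavily Loaded Random Video-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study content placement when each peer is connected to $L$ random caches out of $n$, demand is static and known, and caches may store arbitrary functions of arbitrarily long videos. A peer may download $D$ bits from the caches for each bit it saves the server. For $D<L/(L-1)$, coding each video separately is optimal up to a storage factor depending only on $L$ and $D$. In heavily loaded systems, with at least order $\binom nL\log\binom nL$ peers, this threshold is the first step of a staircase. For fixed $D$ with $L/(L-\ell+1)\le D<L/(L-\ell)$, a video with $r$ requests costs order $\min\{r^{1/\ell},n\}$ copies. Under heavy load we determine the optimal service curve for every popularity profile, up to an $\epsilon$ fraction of the peers and a storage factor depending only on $L$ and $\epsilon$. With unrestricted download and $\epsilon$ fixed, this factor tends to one as $L$ grows.

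## I. Introduction

A video-on-demand (VoD) system uses caches to take load off a central server. Each peer reaches a few caches, and the server supplies whatever they cannot. The basic design question is how many peers can be served with a given amount of storage.

Yang and Hajek [1] study this question on random topologies, one video at a time. Their benchmark is adaptive fractional storage, in which each video is separately encoded by a maximum-distance-separable (MDS) code and a linear program places the coded pieces. Their model limits a peer's download to the playback rate.

A cache could also store combinations of different videos. A peer then downloads some unwanted data and cancels it. We call the number of bits downloaded per useful bit the *download factor* $D$, and we ask how the best possible performance depends on it. There are three results.

1. **Separate storage.** On every topology with $L$ connections per peer, adaptive fractional storage is optimal among all codes at $D=1$. For $D<L/(L-1)$ it is optimal within a storage factor $1/(L-(L-1)D)$.

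2. **The full tradeoff.** On heavily loaded random topologies, the cost of a video with $r$ requests falls to order $\min\{r^{1/\ell},n\}$ exactly when $D$ reaches $L/(L-\ell+1)$, for $\ell=1,\dots,L$. These costs add over videos. Up to an $\epsilon$ fraction of the peers and a storage factor depending on $L$ and $\epsilon$, the optimal service curve is the value of a fractional knapsack problem.

3. **A sharp constant.** In the same setting with $D\ge L$ and $\epsilon$ fixed, the storage factor is $1+O((\log L)/L)$, uniformly in $n$ and in the popularity profile.

For example, take a heavily loaded system with $L=4$ and $r\le n$. Separate storage needs order $r$ copies per video. One third more download reduces this to $r^{1/2}$, and no fixed smaller overhead changes the order. Download factors two and four give $r^{1/3}$ and $r^{1/4}$.

The upper bounds on service hold at every load and cover nonlinear codes. The matching policies need heavy load, and they divide videos into very many pieces. We do not propose them as practical designs.

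Section II discusses earlier work and Section III gives the model. Section IV bounds the performance of arbitrary policies, one video at a time. Section V constructs two policies that code across videos. Section VI combines them and proves the main theorem. Section VII treats Zipf demand, and Section VIII concludes.

## II. Related Work

The fractional placement program is analyzed in [1], which attributes it to H. Zhang. A similar program arises in femtocaching [2]. Both code each file separately.

Coding across files is known to help in some storage problems. Sahraei and Gastpar [3] ask when separate coding is optimal for a given access pattern. Li and Sun [4] take two caches per user, identify the three largest possible symbol rates, and study the graphs attaining them. Elias and Błaszczyszyn [5] optimize a family of linear combinations for geographic caching.

A file that can be recovered from many small sets of caches resembles a message symbol of a locally decodable code. Sun and Jafar [8] find the best symbol rate of such codes, and the protocols of Babai et al. [7] give polynomial savings for particular algebraic access patterns. Here the access pattern is random and cannot be designed. Our single video bound refines the sampling argument of Katz and Trevisan [6] to account for limited download. The bounds for different videos are added by the sum-rate argument from multilevel diversity coding [13].

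Our first policy uses the subset placement of Maddah-Ali and Niesen [9], in the multi-access form of Muralidhar, Katyal and Rajan [10]. Those schemes broadcast coded messages from a server. We store coded messages in the caches and align the unwanted terms inside a Reed–Solomon code, as in secret sharing [12]. The numbers $L/(L-\ell+1)$ are also the limiting download costs of private information retrieval with $\ell-1$ colluding servers [11], although no privacy is required here.

We are not aware of an earlier determination of this storage–download tradeoff, or of the sharp constant for unrestricted download.

## III. Model and Assumptions

### A. Problem Formulation

We use the following notation.

- $[n]$: the set of caches.
- $U$: the set of peers.
- $M$: the set of requested videos.
- $U_m$: the peers requesting video $m$, with $r_m=|U_m|\ge1$.
- $m(u)$: the video requested by peer $u$.
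- $N_u$: the set of $L$ caches connected to $u$, where $2\le L\le n$.
- $Q=\binom nL$: the number of possible connection sets.
- $S$: the total storage in units of videos. Each cache has capacity $S/n$.

The numbers $r_m$ are arbitrary and fixed. In a *random topology* the sets $N_u$ are independent and uniform.

A *policy* is chosen with knowledge of the topology and the requests. It selects a video length $B$, and the videos $F_m$ are independent and uniform on $\{0,1\}^B$. Cache $h$ stores a function $X_h$ of all the videos, of at most $BS/n$ bits. For each peer $u$:

- each cache $h\in N_u$ sends a function $Y_{hu}$ of $X_h$, of $x_{hu}B$ bits;
- the server sends $u$ an individual message of $(1-y_u)B$ bits, where $0\le y_u\le1$.

From these messages $u$ must recover $F_{m(u)}$ exactly. The policy has download factor $D\ge 1$ if

$$\sum_{h\in N_u}x_{hu}\le Dy_u\qquad\text{for all }u. \tag{1}$$

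The *service curve* $V_D(S)$ is the supremum of $\sum_u y_u$ over such policies. The optimal server load is $|U|-V_D(S)$.

Policies for disjoint sets of videos can be run side by side, after repeating them to a common length. Policies can also be time-shared, by applying them to different parts of every video. Hence $V_D$ is nondecreasing and concave, and it is continuous for $S>0$.

Entropy is measured in units of $B$ bits, and $X_J=(X_h:h\in J)$. We use Han's inequality [14, Sec. 17.6]: for any finite family of discrete random variables, the average of $H(X_J)/j$ over the sets $J$ of size $j$ is nonincreasing in $j$. The same holds under any common conditioning.

### B. Separate and Joint Storage Methods

*Fixed fractional storage* puts an MDS-coded fraction $1/L$ of a video in every cache. It serves all peers of that video with $n/L$ copies and $D=1$. *Adaptive fractional storage* also has $D=1$, and its service is

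$$V_{\rm AF}(S)=\max\Big\{\sum_u\min\Big\{1,\sum_{h\in N_u}W_{h,m(u)}\Big\}:\ 0\le W_{hm}\le1,\ \sum_mW_{hm}\le \frac Sn\Big\}.$$

*Joint storage* mixes videos. To describe its cost, put

$$D_\ell=\frac{L}{L-\ell+1},\qquad \ell=1,\dots,L.$$

Let $j_\ell(r)$ be the least real $j\ge L$ with $r\binom j\ell\ge\binom n\ell$, and define

$$c_\ell(r)=\frac{n}{j_\ell(r)}.$$

Comparing factors shows that

$$\binom x\ell\Big/\binom y\ell\ge (x/y)^\ell\qquad\text{for real }x\ge y\ge\ell. \tag{2}$$

Since $j_\ell(r)\le n$, this gives $j_\ell(r)\ge nr^{-1/\ell}$. The value $j=nr^{-1/\ell}+L$ satisfies the defining inequality. Therefore

$$\tfrac12\min\{r^{1/\ell},n/L\}\le c_\ell(r)\le\min\{r^{1/\ell},n/L\}. \tag{3}$$

The *nominal cost* $c(D,r)$ interpolates these values. If $D=\phi D_\ell+(1-\phi)D_{\ell+1}$ with $\ell<L$ and $0<\phi\le1$, set

$$c(D,r)=\phi\,c_\ell(r)+(1-\phi)\,c_{\ell+1}(r). \tag{4}$$

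For $D\ge L$, set $c(D,r)=c_L(r)$. The *nominal service curve* is

$$\Phi_D(S)=\max\Big\{\sum_m r_m\min\Big\{1,\frac{C_m}{c(D,r_m)}\Big\}:\ C_m\ge0,\ \sum_mC_m\le S\Big\}. \tag{5}$$

This is a fractional knapsack problem. It is solved by taking videos in decreasing order of $r_m/c(D,r_m)$.

## IV. Single Video Analysis of Arbitrary Placement Policies

### A. The Effect of Limited Download

A peer that downloads little unwanted data must be able to learn part of its video from fewer than $L$ caches. Put

$$\theta_\ell=1-D(L-\ell)/L.$$

**Proposition IV.1.** Under any policy with download factor $D$, for $u\in U_m$ and $1\le\ell\le L$, the average of $I(F_m;X_A)$ over the $\ell$-subsets $A$ of $N_u$ is at least $\theta_\ell y_u$.

**Proof.** Let $Y=(Y_{hu}:h\in N_u)$, and let $Y_A$ be the part sent by the caches in $A$. Decodability gives $H(F_m\mid Y)\le1-y_u$, so $I(F_m;Y)\ge y_u$. By (1), $H(Y)\le Dy_u$.

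By Han's inequality, the average of $H(Y_A)$ is at least $(\ell/L)H(Y)$. Also
$$H(Y_A\mid F_m)\le H(Y\mid F_m)=H(Y)-I(F_m;Y).$$
Thus the average of $I(F_m;Y_A)$ is at least
$$I(F_m;Y)-(1-\ell/L)H(Y)\ge\theta_\ell y_u.$$
The proposition follows because $Y_A$ is a function of $X_A$. ∎

### B. Adaptive Fractional Storage Placement Policy

The case $\ell=1$ gives a range in which the benchmark of [1] controls all codes.

**Proposition IV.2.** Let $1\le D<L/(L-1)$ and $\rho=L-(L-1)D$. On every topology,
$$V_{\rm AF}(S)\le V_D(S)\le V_{\rm AF}(S/\rho).$$
In particular, $V_1=V_{\rm AF}$.

**Proof.** MDS codes implement every rational feasible $W$, which gives the first inequality.

For the second, take any policy and set $W_{hm}=\min\{1,I(F_m;X_h)/\rho\}$. The videos are independent, so $\sum_mI(F_m;X_h)\le H(X_h)\le S/n$. Hence $W$ is feasible for storage $S/\rho$. Since $L\theta_1=\rho$, Proposition IV.1 gives $y_u\le\min\{1,\sum_{h\in N_u}W_{h,m(u)}\}$. ∎

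### C. The Number of Copies of a Video

Under joint storage, a stored bit need not belong to any one video. The storage can still be apportioned. Let $g_m(j)$ be the average of $I(F_m;X_J)$ over the $j$-subsets $J$ of $[n]$, and define

$$C_m=\max_{1\le j\le n}\frac nj\,g_m(j). \tag{6}$$

**Proposition IV.3.** Under any policy, $\sum_mC_m\le S$.

**Proof.** Let $k_m$ attain the maximum in (6), and number the videos so that $k_1\le k_2\le\cdots$. Let $\eta_m(j)$ be the average of $H(X_J\mid F_1,\dots,F_m)/j$ over the $j$-subsets $J$.

By independence, $I(F_m;X_J\mid F_1,\dots,F_{m-1})\ge I(F_m;X_J)$. Hence
$$\eta_{m-1}(k_m)-\eta_m(k_m)\ge C_m/n.$$
Han's inequality gives $\eta_m(k_m)\ge\eta_m(k_{m+1})$. Summing over $m$,
$$\sum_mC_m/n\le\eta_0(k_1)\le\eta_0(1)\le S/n.\qquad∎$$

### D. Upper Bound on the Service of a Single Video

For $0<\epsilon<1$, put

$$\lambda=3L^2\ln(2^L/\epsilon). \tag{7}$$

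**Proposition IV.4.** Consider a random topology, a video $m$ with $r=r_m$ requests, and $1\le\ell\le L$. There is a set $U_m'\subseteq U_m$, determined by the topology, such that $E|U_m\setminus U_m'|\le\epsilon r$ and every policy with download factor $D$ satisfies

$$\theta_\ell\sum_{u\in U_m'}y_u\le(1+2/L)^2\lambda^{1/\ell}\,\frac{rC_m}{c_\ell(r)}.$$

**Proof.** Let $j=\lceil\lambda^{1/\ell}j_\ell(r)\rceil$. Since $\lambda^{1/\ell}j_\ell(r)\ge L$, we have $j/n\le(1+1/L)\lambda^{1/\ell}/c_\ell(r)$. It therefore suffices to prove

$$\theta_\ell\sum_{u\in U_m'}y_u\le(1+2/L)\,rC_m\,j/n. \tag{8}$$

If $j>n$, take $U_m'=U_m$. Proposition IV.1 gives $\theta_\ell y_u\le g_m(n)\le C_m$, and (8) follows.

Suppose $j\le n$, and let $\pi=\binom j\ell/\binom n\ell$. By (2), $r\pi\ge\lambda$. Given the topology, draw independently a uniform $j$-subset $J$ of $[n]$ and, for each $v\in U_m$, a uniform $\ell$-subset $A_v$ of $N_v$. For an $\ell$-subset $A$ of $N_u$, define

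$$\Lambda(u,A)=\sum_{v\in U_m\setminus\{u\}}P\{A_v\subseteq J\mid A\subseteq J\}.$$

This is a function of the topology. Let $U_m'$ consist of the peers $u$ with $\Lambda(u,A)\le(1+1/L)r\pi$ for every such $A$.

We first bound the number of excluded peers. Condition on $N_u$ and fix $A$. Over the other connection sets, $\Lambda(u,A)$ is a sum of $r-1$ independent variables in $[0,1]$. Each has mean $\pi$, because $A_v$ is uniform once $N_v$ is averaged out. By the Chernoff bound, the sum exceeds $(1+1/L)r\pi$ with probability at most
$$\exp\big(-r\pi/(3L^2)\big)\le\epsilon2^{-L}.$$
A union bound over $A$ gives $P\{u\notin U_m'\}\le\epsilon$.

Now fix the topology and a policy. Let $\nu$ be the number of $v\in U_m$ with $A_v\subseteq J$. A maximum is at least an average, so

$$I(F_m;X_J)\ge\sum_{u\in U_m:\,A_u\subseteq J}\frac{I(F_m;X_{A_u})}{\nu}. \tag{9}$$

Let $u\in U_m'$. Given $A_u=A$, the event $A\subseteq J$ has probability $\pi$. Given both, the mean of $\nu$ is
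$$1+\Lambda(u,A)\le(1+2/L)r\pi,$$
where we used $r\pi\ge\lambda\ge L$. Take expectations in (9), apply Jensen's inequality to $1/\nu$, and use Proposition IV.1. This gives

$$g_m(j)\ge\sum_{u\in U_m'}\frac{\theta_\ell y_u}{(1+2/L)r}.$$

By (6), $g_m(j)\le jC_m/n$, which proves (8). ∎

## V. Joint Storage Placement Policy Analysis

The results of this section are deterministic, and the requests are arbitrary. Say that a topology has *multiplicity at most $w$*, for an integer $w\ge1$, if no set of $L$ caches is the connection set of more than $w$ peers.

### A. Aligned Storage Placement Policy

In this policy, each cache holds some uncoded pieces and some sums. It uses the uncoded pieces to adjust a sum before sending it. The adjustment confines all unwanted terms to $\ell-1$ of the $L$ dimensions that the peer receives.

**Proposition V.1.** Suppose the multiplicity is at most $w$. For any integers $1\le\ell\le L\le t\le n$, all peers can be fully served with download factor $D_\ell$ and storage

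$$S=t\Big(|M|+(L^2/t)^\ell\,wQ\Big).$$

**Proof.** Take a finite field of characteristic two containing distinct elements $\omega_1,\dots,\omega_n$.

*Uncoded pieces.* Divide each video $m$ into pieces indexed by the $(t-L)$-subsets $R$ of $[n]$. A piece consists of $L-\ell+1$ field symbols. Regard them as the coefficients of $x^{\ell-1},\dots,x^{L-1}$ in a polynomial $P_{m,R}(x)$ whose other coefficients are zero. Store this piece in every cache of $R$.

*Sums.* Fix a $t$-subset $T$ of $[n]$, and consider the peers $v$ with $N_v\subseteq T$. Each shares at least $\ell$ caches with at most $w\chi$ of these peers, counting itself, where
$$\chi=\binom L\ell\binom{t-\ell}{L-\ell}.$$
Greedy coloring partitions them into $w\chi$ groups, some possibly empty, so that two peers in one group share at most $\ell-1$ caches.

Write $P_v=P_{m(v),\,T\setminus N_v}$. For each group $G$, every cache $h\in T$ stores the symbol

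$$\sum_{v\in G:\,h\in N_v}P_v(\omega_h). \tag{10}$$

This is done for every $T$.

*Delivery.* Consider a peer $u$ and a piece of its video with index $R$. If $R$ meets $N_u$, the peer downloads the piece directly.

Otherwise let $T=R\cup N_u$, and let $G$ be the group of $u$ in $T$. The wanted piece is $P_u$. For $v\in G\setminus\{u\}$, let $f_v$ be the remainder of $P_v$ modulo
$$\prod_{h\in N_u\cap N_v}(x-\omega_h).$$
Then $f_v$ has no term of degree $\ell-1$ or more, and $f_v(\omega_h)=P_v(\omega_h)$ for $h\in N_u\cap N_v$.

A cache $h\in N_u\setminus N_v$ belongs to $T\setminus N_v$. It therefore holds $P_v$ and can compute $f_v(\omega_h)$. Each $h\in N_u$ adds to (10) the values $f_v(\omega_h)$ for all $v\in G$ with $h\notin N_v$. It sends the result, which equals

$$P_u(\omega_h)+\sum_{v\in G\setminus\{u\}}f_v(\omega_h).$$

The peer now has $L$ values of one polynomial of degree less than $L$. It interpolates and reads $P_u$ from the coefficients of degree at least $\ell-1$. It has downloaded $L$ symbols to obtain $L-\ell+1$, so the download factor is $D_\ell$.

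*Storage.* All caches hold equally many symbols. The uncoded pieces occupy $(t-L)|M|$ videos. The sums occupy at most

$$tw\chi\,\frac{\binom nt}{\binom n{t-L}}
=tw\chi\,\frac{\binom{n-t+L}{L}}{\binom tL}
\le twQ\,\frac{\binom L\ell^2}{\binom t\ell}
\le twQ\,(L^2/t)^\ell$$

videos. The last step uses (2) and $\binom L\ell\le L^\ell$. ∎

### B. Commutator Storage Placement Policy

The preceding bound loses a factor polynomial in $L$. For $D\ge L$, a different construction removes this loss.

The idea is to associate noncommuting variables with the caches. Expanding a commutator gives a sum of words, and each word can be handled by the cache that owns its first letter. Top-degree commutators in a nilpotent Lie algebra are central, so they can be identified with one another in any pattern. We identify them according to the requests.

We use the Poincaré–Birkhoff–Witt (PBW) theorem [15, Ch. V]: over any field, the ordered monomials in an ordered basis of a Lie algebra form a basis of its universal enveloping algebra.

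**Proposition V.2.** Suppose the multiplicity is at most $w$. For any real $j\ge L$, all peers can be fully served with download factor $L$ and storage

$$S=\frac nj\Big(|M|+L^3w\binom jL\Big).$$

**Proof.** *Choice of degree.* Let $s_k$ be the number of words of length $k$ on $L-1$ letters in which every letter occurs. Cutting a word at the first occurrence of each letter gives

$$\sum_ks_kj^{-k}=\prod_{i=1}^{L-1}\frac{i/j}{1-i/j}=\binom{j-1}{L-1}^{-1}.$$

After normalization, the terms on the left form the distribution of $L-1+\Gamma$. Here $\Gamma$ is a sum of independent geometric variables on $\{0,1,\dots\}$ with means $i/(j-i)\le i$. Thus $E\Gamma\le L(L-1)/2$.

Let $p$ be the largest atom of $\Gamma$. Adding an independent uniform variable on $[0,1]$ gives a nonnegative variable with density at most $p$. Its mean is at least $1/(2p)$, so $p\ge L^{-2}$. We can therefore fix $k\ge1$ with

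$$\frac{j^k}{s_k}\le L^2\binom{j-1}{L-1}=\frac{L^3}{j}\binom jL. \tag{11}$$

*The algebra.* Let each cache own $w$ generators of degree one. Let $\mathfrak f=\bigoplus_{d\ge1}\mathfrak f_d$ be the free Lie algebra over $\mathbb F_2$ on all these generators. For each $L$-set $N$ of caches, consider the commutators

$$[\cdots[[\xi_0,\xi_1],\xi_2],\dots,\xi_k] \tag{12}$$

in which $\xi_0$ is owned by $\min N$ and the set of owners of $\xi_1,\dots,\xi_k$ is exactly $N\setminus\{\min N\}$. There are $w^{k+1}s_k$ of them.

These commutators are linearly independent, jointly over all $N$. To see this, expand (12) in the free associative algebra. Every word that occurs has owner set $N$. The only one whose first letter is owned by $\min N$ is $\xi_0\xi_1\cdots\xi_k$, and this word determines the commutator.

Put $P=w^ks_k$. Assign to each peer $u$ a list of $P$ commutators belonging to $N_u$, with no commutator used twice. Let $Z$ be a vector space with basis $z_{m,i}$, for $m\in M$ and $1\le i\le P$. By independence, there is a linear map $\sigma:\mathfrak f_{k+1}\to Z$ that sends the $i$th commutator of each peer $u$ to $z_{m(u),i}$.

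Set all parts of $\mathfrak f$ of degree above $k+1$ to zero, and adjoin $Z$ as a central summand of degree $k+1$. Then factor out the central subspace $\{\xi-\sigma(\xi):\xi\in\mathfrak f_{k+1}\}$. The result is a graded Lie algebra

$$\mathfrak g=\mathfrak f_1\oplus\cdots\oplus\mathfrak f_k\oplus Z,$$

in which the $i$th commutator of $u$ equals $z_{m(u),i}$.

Let $\mathcal A=\bigoplus_q\mathcal A_q$ be the enveloping algebra of $\mathfrak g$, modulo the ideal generated by products of two elements of $Z$. Since $Z$ is central, the PBW theorem shows that $\mathcal A$ has a basis consisting of the elements $v$ and $z_{m,i}v$. Here $v$ ranges over the ordered monomials in a homogeneous basis of $\mathfrak f_1\oplus\cdots\oplus\mathfrak f_k$.

Let $p_q$ be the number of such $v$ of degree $q$, with $p_{-1}=0$. For $q\ge0$ these numbers are positive, and they grow at most polynomially.

*Placement.* Fix $q\ge0$ and take $B=Pp_q$. Index the bits of each video by the pairs $(i,v)$ with $v$ of degree $q$. Define a linear functional $\psi$ on $\mathcal A_{q+k+1}$ by letting $\psi(z_{m,i}v)$ be bit $(i,v)$ of video $m$, and letting $\psi$ vanish on the other basis elements.

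Cache $h$ stores the restriction of $\psi$ to the subspace $\sum_\xi\xi\mathcal A_{q+k}$, where $\xi$ ranges over its own generators. The number of bits required is at most

$$K_q=w\dim\mathcal A_{q+k}=w\big(p_{q+k}+|M|Pp_{q-1}\big).$$

*Delivery.* Expand the $i$th commutator of $u$, and group the words by the owner of their first letter. This gives
$$z_{m(u),i}=\sum_{h\in N_u}\zeta_h,$$
where $\zeta_hv$ lies in the subspace of cache $h$ for every $v$ of degree $q$. Cache $h$ sends the bit $\psi(\zeta_hv)$. The sum of these $L$ bits is bit $(i,v)$ of the requested video.

*Choice of length.* Let $\beta=1/(wj)<1$. The series $\sum_q\beta^qp_q$ converges, and shifting indices gives

$$\frac{\sum_{q\ge0}\beta^qK_q}{\sum_{q\ge0}\beta^qPp_q}
\le\frac{w\beta^{-k}}P+w\beta|M|
=\frac{wj^k}{s_k}+\frac{|M|}j.$$

Hence, for some $q$, the per-cache storage $K_q/(Pp_q)$ is at most the right side. Multiplying by $n$ and applying (11) completes the proof. ∎

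## VI. Multiple Video Placement Policy

### A. General Algorithm for Multiple Video Placement

The parameters $t$ and $j$ must be matched to popularity. We therefore code together only videos with similar numbers of requests.

> **Algorithm 1: Joint placement of a set $M^*\subseteq M$**
>
> 1. Use fixed fractional storage for each $m\in M^*$ with $r_m\ge Q$.
> 2. Divide the other videos of $M^*$ into classes according to $\lfloor\ln r_m\rfloor$.
> 3. For a class with $R$ peers in total, put $w=\lfloor R/Q\rfloor$. For each connection set, retain $w$ peers of the class, or all of them if there are fewer. Send the others to the server.
> 4. Serve the retained peers of each class by fixed fractional, aligned or commutator storage, with the parameters given in the proof below.

### B. Performance of the Algorithm

**Theorem VI.1.** Consider a random topology with $2\le L\le n$ and arbitrary request counts $r_m\ge1$. Let $D\ge1$ and $0<\epsilon<1$, and let $\lambda$ be given by (7). Define

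$$(a,b)=\begin{cases}\big(10L^2,\ 8L\lambda\big), & 1\le D<L,\\[3pt]
\big((eL^2)^{2/L},\ (1+2/L)^2\lambda^{1/L}\big), & D\ge L.\end{cases}$$

Then for every $S\ge0$,

$$E[V_D(S)]\le\Phi_D(bS)+\epsilon|U|. \tag{13}$$

If the system is heavily loaded, in the sense that

$$|U|\ge4\epsilon^{-2}Q\ln(eQ), \tag{14}$$

then for every $S\ge0$ we also have

$$E[V_D(S)]\ge\Phi_D(S/a)-\epsilon|U|. \tag{15}$$

For $D\ge L$ and fixed $\epsilon$, both $a$ and $b$ are $1+O((\log L)/L)$.

**Proof.** *Upper bound.* We claim that every policy satisfies

$$\sum_{u\in U_m'}y_u\le r_m\min\Big\{1,\frac{bC_m}{c(D,r_m)}\Big\}, \tag{16}$$

where $U_m'$ comes from Proposition IV.4 with an index that does not depend on the topology or the policy.

For $D\ge L$, use the index $L$. Since $\theta_L=1$, the claim is immediate.

For $D<L$, write $D=\phi D_\ell+(1-\phi)D_{\ell+1}$ as in (4). Then
$$\theta_\ell=\frac{\phi}{L-\ell+1}\ge\frac\phi L,\qquad
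\theta_{\ell+1}\ge\frac1{L-\ell}\ge\frac1L.$$
It follows that
$$c(D,r_m)\le2L\max\{\theta_\ell c_\ell(r_m),\ \theta_{\ell+1}c_{\ell+1}(r_m)\}.$$
Use the index that attains this maximum. The constant in Proposition IV.4 is at most $4\lambda$, so (16) holds.

Sum (16) over $m$ and apply Proposition IV.3. This gives
$$V_D(S)\le\Phi_D(bS)+\sum_m|U_m\setminus U_m'|.$$
Taking expectations proves (13).

*Peers lost by Algorithm 1.* In a class with $R$ peers, the number having a given connection set is binomial with mean $\mu=R/Q$. Its expected excess over $\lfloor\mu\rfloor$ equals $\mu$ if $\mu<1$, and is at most $1+\sqrt\mu$ otherwise. In both cases it is at most $2\sqrt\mu$. The class therefore loses at most $2\sqrt{RQ}$ peers in expectation.

There are at most $\ln(eQ)$ classes. By the Cauchy–Schwarz inequality and (14), the expected total loss is at most
$$2\sqrt{|U|Q\ln(eQ)}\le\epsilon|U|.$$

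*Storage used by Algorithm 1.* If $r_m\ge Q$, then $j_\ell(r_m)=L$ for every $\ell$. Step 1 therefore uses exactly the nominal cost.

Consider a class $M'$ whose smallest request count is $r$. If $w=0$, nothing is stored. Otherwise the retained peers have multiplicity at most $w$, and

$$wQ\le er|M'|. \tag{17}$$

First let $D<L$. For a given $\ell$, put $t=\lceil L^2r^{1/\ell}\rceil$. If $t\le n$, Proposition V.1 and (17) give download factor $D_\ell$ with storage at most
$$(1+e)t|M'|\le5L^2r^{1/\ell}|M'|.$$
If $t>n$, fixed fractional storage satisfies the same bound. Fixed fractional storage is also always available at $n/L$ copies per video. By (3), the cheaper choice uses at most $10L^2\sum_{m\in M'}c_\ell(r_m)$.

The policies for $\ell$ and $\ell+1$ fully serve the same retained peers. Time-sharing them with weights $\phi$ and $1-\phi$ gives download factor $D$ and storage at most $a\sum_{m\in M'}c(D,r_m)$. If $\phi$ is irrational, approximate it from above and use the continuity of $V_D$.

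Now let $D\ge L$. Put $\gamma=(eL^4)^{1/L}$ and $j=j_L(r)/\gamma$. If $j\le L$, fixed fractional storage uses $n/L\le\gamma c_L(r)$ copies per video.

If $j>L$, then $j_L(r)>L$, so $r\binom{j_L(r)}L=Q$. By (2) and (17),
$$L^3w\binom jL\le\frac{L^3wQ}{\gamma^Lr}\le\frac{|M'|}L.$$
Proposition V.2 then uses at most $(1+1/L)\gamma c_L(r)$ copies per video. We have $(1+1/L)\gamma\le a$, and $c_L$ is nondecreasing. In both cases the class again uses at most $a\sum_{m\in M'}c(D,r_m)$.

*Lower bound.* We have shown that for every $M^*\subseteq M$,

$$E\Big[V_D\Big(a\sum_{m\in M^*}c(D,r_m)\Big)\Big]\ge\sum_{m\in M^*}r_m-\epsilon|U|.$$

Let $M^*$ run through the initial segments of the knapsack order. This proves (15) at every breakpoint of the piecewise linear function $\Phi_D(S/a)$. Since $E[V_D(S)]$ is concave and nondecreasing, (15) holds for all $S$. ∎

Some load condition is needed for (15). Every policy has $y_u\le LS/n$, whereas a system with a single peer has $\Phi_D(1)=1$. We do not claim that (14) is the weakest sufficient condition.

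## VII. Multiple Video Policy Comparisons

Suppose now, as in [1], that peers choose independently from a catalog of $K$ videos with probabilities $p(m)\propto m^{-\alpha}$. The value used in [1] is $\alpha=0.8$. Let $\bar r=|U|/K$, and assume $\bar r\ge1$. Expectations in this section include the random requests.

**Proposition VII.1.** Fix $L\ge2$, $D\ge1$, $0\le\alpha<1$ and $0<f<1$. Let $\ell$ be the largest index with $D_\ell\le D$. If $|U|$ is at least a sufficiently large constant times $Q\ln(eQ)$, then the least storage for which $E[V_D(S)]\ge f|U|$ is

$$\Theta\big(K\min\{\bar r^{1/\ell},n\}\big).$$

All constants depend only on $L$, $D$, $\alpha$ and $f$. The lower bound on storage holds without the load condition.

**Proof.** Write $\kappa(r)=\min\{r^{1/\ell},n\}$. By (3) and (4), $c(D,r)=\Theta(\kappa(r))$. Apply Theorem VI.1 conditionally on the requests, with $\epsilon=\min\{f/4,1-f\}$.

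Concavity gives $\sum_m\kappa(r_m)\le K\kappa(\bar r)$. By (15), storage $O(K\kappa(\bar r))$ is therefore sufficient.

For the lower bound, fix a small $\delta>0$. The videos with $m\le\delta K$ have total probability $O(\delta^{1-\alpha})$. Given that a peer chooses any other video $m$, the mean of $r_m$ is at most
$$1+|U|p(m)=O(\delta^{-\alpha}\bar r).$$
By Markov's inequality, there is a constant $A$ such that videos with $r_m>A\bar r$ account for at most $f|U|/4$ peers in expectation.

Every remaining video has $r_m/c(D,r_m)=O(\bar r/\kappa(\bar r))$. Thus (13) gives
$$E[V_D(S)]\le f|U|/2+O\big(S\bar r/\kappa(\bar r)\big).$$
This reaches $f|U|$ only if $S=\Omega(K\kappa(\bar r))$. ∎

Table I shows the result for four connections per peer.

**Table I. Copies per video needed to serve a fixed fraction of the peers ($L=4$, $1\le\bar r\le n$, heavy load)**

| Download factor | Copies per video | Order-optimal policy |
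|---|---|---|
| $1\le D<4/3$ | $\Theta(\bar r)$ | Adaptive fractional |
| $4/3\le D<2$ | $\Theta(\bar r^{1/2})$ | Aligned, $\ell=2$ |
| $2\le D<4$ | $\Theta(\bar r^{1/3})$ | Aligned, $\ell=3$ |
| $D\ge4$ | $\Theta(\bar r^{1/4})$ | Commutator |

For instance, let $\bar r=n\to\infty$ under heavy load. With $D=4/3$, storage $O(K\sqrt n)$ serves 99% of the demand. With the same storage, adaptive fractional placement serves a fraction tending to zero, and so does every other policy with a fixed $D<4/3$.

The system simulated in [1] has 40,000 peers and $Q=230{,}300$. It does not satisfy (14), and we claim no improvement for it.

## VIII. Conclusion and Future Work

Single video analysis survives arbitrary coding across videos. In heavily loaded random systems, each video has a cost determined by its popularity and the download factor, and these costs give the optimal service curve to the accuracy of Theorem VI.1. Separate storage attains the right order of cost for fixed $D<L/(L-1)$. From that threshold onward it can be worse than optimal by a power of the number of caches.

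Three questions remain open: the tradeoff when there are far fewer than $\binom nL$ peers, the exact constants for fixed $L$, and the video length needed to obtain these gains.
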